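\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\est}{\widehat{\Pi}_T}

\title{A short proof of the convergence rate of adaptive importance sampling with recycling via quasi-Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns Modified Adaptive Multiple Importance Sampling (MAMIS) driven by randomized quasi-Monte Carlo (RQMC) points. Chen, Du, Wang and He stated that its root mean square error is $\bigO(\bar N_T^{-1+\epsilon})$, where $\bar N_T$ is the mean sample size of the $T$ stages. We give a short, self-contained proof of this rate, based on two facts. One random variable bounds the RQMC errors of all integrands in the growth class at once, and the MAMIS error is exactly an average of RQMC errors of one random integrand. No projection, truncation or auxiliary estimator is needed. The original statement requires a correction: we exhibit an example that satisfies all its hypotheses and whose error is at least of order $(\log\bar N_T)^{-2}$. We therefore prove two corrected forms. The first stays in the original setting and restores the terms that were omitted. The second gives the stated rate for every initial parameter and all sample sizes, under a growth condition on the integrand that the estimator actually uses.
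\end{abstract}

\section{Introduction}\label{sec:intro}
Importance sampling estimates an expectation under a target distribution from weighted draws of a proposal distribution. A good proposal is rarely known in advance, so adaptive schemes learn one over several stages; see Douc et al.\ \cite{Douc} and Capp\'e et al.\ \cite{Cappe}. The Adaptive Multiple Importance Sampling (AMIS) of Cornuet et al.\ \cite{Cornuet} recycles the draws of all stages by weighting them against the mixture of all proposals used. Marin et al.\ \cite{Marin} simplified its learning step and proved that the modified algorithm, MAMIS, is consistent.

Randomized quasi-Monte Carlo (RQMC) points can improve the Monte Carlo rate $n^{-1/2}$ to $n^{-1+\epsilon}$, even for unbounded integrands. Owen \cite{Owen06} proved this for the mean error under a growth condition, and He et al.\ \cite{He} for the root mean square error (RMSE) of scrambled nets. Ouyang et al.\ \cite{Ouyang} introduced a smoothed projection method for integrands on $\R^d$. Du and He \cite{DuHe} later obtained $L^p$ rates for faster growth with a radial projection.

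Chen et al.\ \cite{CDWH} combined the two subjects. Their main result, \cite[Theorem 3.2]{CDWH}, states that the RQMC-based MAMIS estimator has RMSE $\bigO(\bar N_T^{-1+\epsilon})$. The proof first extends the projection method to $L^p$, using a variation bound and a tail integral from \cite{Ouyang} and a choice of radius in two cases. The resulting bound applies to one fixed integrand at a time, whereas the MAMIS integrand depends on the samples. The proof therefore passes through an auxiliary estimator and an auxiliary integral, and estimates four errors separately. We know of no other proof.

This paper makes three contributions. First, we replace the projection method by a direct estimate of the local discrepancy, which is shorter and holds for all integrands simultaneously (Theorem~\ref{thm:uniform}). Second, we deduce the MAMIS rate from this estimate and one exact identity (Theorem~\ref{thm:main}). Third, we show that \cite[Theorem 3.2]{CDWH} is false as printed (Proposition~\ref{prop:counter}), so what we prove is necessarily a corrected statement. Part~(i) of Theorem~\ref{thm:main} is what the argument of \cite{CDWH} gives once two slips are repaired. Part~(ii) has the full original conclusion under a modified growth condition. It shows that the printed statement is true for Gaussian proposals with a fixed covariance (Corollary~\ref{cor:ratio}).

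Several ingredients are borrowed. Our expansion of the quadrature error is the identity of Hlawka and Zaremba \cite{Hlawka,Zaremba} with an interior anchor, as in \cite{Hickernell,HSW}. Sobol' \cite{Sobol} and Owen \cite{Owen06} treat singular integrands by cutting off such an expansion; we keep it whole and interpolate the moments of the local discrepancy. The identity for mixture weights is the usual unbiasedness computation of multiple importance sampling \cite{Veach,OwenZhou}, read outcome by outcome. In part~(i), the comparison with the limiting proposal comes from \cite{Marin,CDWH}, and the use of H\"older's inequality from \cite{CDWH}. No result of these papers is used in the proofs.

Section~\ref{sec:prelim} fixes the setting and states the uniform RQMC bound. Section~\ref{sec:main} states and proves the convergence rate. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:concl} concludes. The uniform bound is proved in Appendix~\ref{app}.

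\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable or vector $Y$.

\subsection{The MAMIS estimator}
Let $\pi$ be a probability density on $\X\subseteq\R^s$. We wish to compute $I=\int_\X\psi\pi\dd x$. The proposals are positive probability densities $q_\theta=q(\cdot,\theta)$ on $\X$, indexed by $\theta\in\Theta\subseteq\R^D$. The desired parameter is
\[
\theta^*=\int_\X h\pi\dd x\in\Theta
\]
for a known function $h=(h_1,\dots,h_D)$, and we put $q_*=q_{\theta^*}$.

Fix an initial parameter $\hth_1$ and sample sizes $N_1,\dots,N_T$. Stage $t$ draws $X^t_1,\dots,X^t_{N_t}$ from $q_{\hth_t}$ and sets
\begin{equation}\label{eq:update}
\hth_{t+1}=\frac1{N_t}\sum_{i=1}^{N_t}\frac{\pi h}{q_{\hth_t}}(X_i^t).
\end{equation}
Let $\Omega_T=N_1+\dots+N_T$, $\bar N_T=\Omega_T/T$ and $w_t=N_t/\Omega_T$. The MAMIS estimator of $I$ is
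\begin{equation}\label{eq:estimator}
\est=\frac1{\Omega_T}\sum_{t=1}^T\sum_{i=1}^{N_t}\frac{\pi\psi}{\xi_T}(X_i^t),
\qquad \xi_T=\sum_{t=1}^Tw_t\,q_{\hth_t}.
\end{equation}
As in \cite{CDWH}, the iterates are taken to lie in $\Theta$. If $\Theta$ is closed and convex, this can be enforced by replacing \eqref{eq:update} with the nearest point of $\Theta$. Doing so does not increase the distance to $\theta^*$, and all proofs below remain valid.

\subsection{Quasi-Monte Carlo methods}
The star discrepancy $D_n^*$ of $y_1,\dots,y_n\in[0,1)^d$ is the supremum, over boxes $[0,b)\subseteq[0,1)^d$, of the absolute difference between the fraction of points in the box and its volume. By inclusion--exclusion, this difference is at most $2^dD_n^*$ for every axis-parallel box; see \cite{Niederreiter}. We call random points $y_1,\dots,y_n$ an \emph{RQMC point set} if each is uniform on $[0,1)^d$ and
\begin{equation}\label{eq:disc}
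D_n^*\le C_0\,\frac{(1+\log n)^{d-1}}{n}\quad\text{a.s.},
\end{equation}
where $C_0\ge1$ is fixed. This is the condition of \cite{CDWH}, written so as to allow $n=1$.

Let $\gamma$ be the standard normal distribution on $\R^d$, and let $\Phi$ be the standard normal distribution function, applied componentwise. The RQMC estimator of $\int f\dd\gamma$ is
\[
\widehat I_n(f)=\frac1n\sum_{i=1}^nf(\Phi^{-1}(y_i)).
\]

\subsection{Growth condition}
For $u\subseteq\{1,\dots,d\}$, let $\partial^uf$ be the derivative of $f$ taken once in each coordinate of $u$. Following \cite{Ouyang}, we denote by $G_e(M,B,k)$ the class of functions $f:\R^d\to\R$ such that every $\partial^uf$ is continuous and
\[
|\partial^uf(z)|\le Be^{M|z|^k}\qquad\text{for all }z\text{ and }u.
\]
From now on $M,B>0$ and $0<k<2$ are fixed, and $G=G_e(M,B,k)$.

\subsection{Uniform $L^p$ convergence rate of RQMC methods}
The following theorem is the only fact about RQMC that we need.

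\begin{theorem}\label{thm:uniform}
For every RQMC point set $y_1,\dots,y_n$ there is a random variable $W$ such that, almost surely,
\[
\Big|\widehat I_n(f)-\int f\dd\gamma\Big|\le W\qquad\text{for all }f\in G\text{ simultaneously},
\]
and $\|W\|_p\le Cn^{-1+\epsilon}$ for all $p\ge1$ and $\epsilon>0$. Here $C$ depends only on $M,B,k,d,C_0,p,\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In \cite[Theorem 2.2]{CDWH} the supremum over $f$ stands outside the expectation. Here it stands inside, so $f$ may depend on the points in any way.

\section{Convergence rate of the RQMC-based MAMIS estimator}\label{sec:main}
Let $F_\theta$ map the uniform distribution on $[0,1)^d$ to $q_\theta$, jointly measurably in $\theta$ and its argument. Then $T_\theta=F_\theta\circ\Phi$ maps $\gamma$ to $q_\theta$. Stage $t$ uses the samples $X_i^t=F_{\hth_t}(y_i^t)$, where $y_1^t,\dots,y_{N_t}^t$ is an RQMC point set independent of $\hth_t$. The standing assumption of \cite{CDWH} is the following.

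\begin{assumption}\label{ass}
The density $q_*$ is bounded, $m(x):=\inf_{\theta\in\Theta}q_\theta(x)>0$, and there are $L,\eta>0$ such that
\[
|q_\theta(x)-q_{\theta'}(x)|\le L|\theta-\theta'|\quad\text{for all }x,\theta,\theta',
\qquad
\int_\X\Big|\frac{\pi\psi}{m\,q_*}\Big|^{2+\eta}\dd x<\infty.
\]
\end{assumption}

Theorem 3.2 of \cite{CDWH} asserts that Assumption~\ref{ass} and the conditions
\begin{equation}\label{eq:printed}
\frac{\pi\psi}{q_*}\circ T_\theta\in G,\qquad \frac{\pi h_j}{q_*}\circ T_\theta\in G\qquad(\theta\in\Theta,\ 1\le j\le D)
\end{equation}
imply, for every $\epsilon>0$,
\begin{equation}\label{eq:rate}
\|\est-I\|_2=\bigO(\bar N_T^{-1+\epsilon}).
\end{equation}
Its proof has two slips. First, the update \eqref{eq:update} integrates $\pi h_j/q_\theta$, and the proof of \cite[Theorem 3.6]{CDWH} identifies this function with $\pi h_j/q_*$. We read this as a misprint in \eqref{eq:printed}. Second, that theorem bounds $\hth_{t+1}-\theta^*$ in terms of $N_t$, but it is then applied to $\hth_t-\theta^*$, including the arbitrary initial error at $t=1$. The second slip makes the assertion false with either denominator; see Section~\ref{sec:counter}. The corrected result is as follows.

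\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$.
\begin{itemize}
\item[(i)] Suppose that Assumption~\ref{ass} holds, and that $\frac{\pi\psi}{q_*}\circ T_\theta$ and $\frac{\pi h_j}{q_\theta}\circ T_\theta$ belong to $G$ for all $\theta\in\Theta$ and all $j$. Then
\[
\|\est-I\|_2=\bigO(\bar N_T^{-1+\epsilon}+\rho_T),\qquad
\rho_T=w_1|\hth_1-\theta^*|+\sum_{t=2}^Tw_tN_{t-1}^{-1+\epsilon}.
\]
In particular, \eqref{eq:rate} holds if $N_1|\hth_1-\theta^*|\le KT$ and $N_t\le KN_{t-1}$ for $2\le t\le T$, with $K$ fixed.
\item[(ii)] Suppose instead that $\frac{\pi\psi}{\xi}\circ T_\theta\in G$ for all $\theta\in\Theta$ and all finite convex combinations $\xi$ of proposal densities. Then \eqref{eq:rate} holds for every $\hth_1\in\Theta$ and all $T,N_1,\dots,N_T$.
\end{itemize}
The constant in (ii) depends only on $M,B,k,d,C_0,\epsilon$. In (i) it also depends on $D$, the quantities in Assumption~\ref{ass}, an upper bound for $|\hth_1-\theta^*|$, and $K$ when it occurs. Neither constant depends on $T$ or on the sample sizes.
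\end{theorem}

The original growth condition on $\psi$ is enough when the likelihood ratios of the proposals are regular.

\begin{corollary}\label{cor:ratio}
Suppose that $\frac{\pi\psi}{q_*}\circ T_\theta\in G$ for all $\theta\in\Theta$. Suppose also that, for all $\theta,\theta'\in\Theta$, the function $R=\frac{q_{\theta'}}{q_*}\circ T_\theta$ satisfies
\begin{equation}\label{eq:ratio}
R\in G,\qquad R(z)\ge B^{-1}e^{-M|z|^k}.
\end{equation}
Then \eqref{eq:rate} holds for every $\hth_1\in\Theta$ and all $T,N_1,\dots,N_T$. In particular, Assumption~\ref{ass} and \eqref{eq:printed} do imply \eqref{eq:rate} for the proposals $\mathcal N(\theta,AA^\top)$ with $T_\theta(z)=\theta+Az$, where $A$ is a fixed invertible matrix. The constant then also depends on $A$ and $\Theta$.
\end{corollary}

\begin{remark}
The side conditions in (i) hold in the regime where $T\to\infty$ along a fixed sequence with bounded ratios $N_t/N_{t-1}$, such as $N_t=Nt$. When $N_1=\dots=N_T=N$, part (i) gives $\bigO(N^{-1+\epsilon}+|\hth_1-\theta^*|/T)$. The same proof gives $\bigO(N^{-1+\epsilon})$ if $\hth_1$ comes from one pilot stage of size $N$ that is not recycled.
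\end{remark}

\begin{remark}
Part (ii) uses neither Assumption~\ref{ass} nor the rule \eqref{eq:update}. It therefore also covers the original AMIS of \cite{Cornuet}, provided its iterates stay in $\Theta$.
\end{remark}

\subsection{The error as an average of quadrature errors}
Let $W_t$ be the random variable of Theorem~\ref{thm:uniform} for the point set of stage $t$, and put
\[
e_t(f)=\frac1{N_t}\sum_{i=1}^{N_t}f(X_i^t)-\int_\X f\,q_{\hth_t}\dd x .
\]
This is the RQMC error of $f\circ T_{\hth_t}$. Hence, almost surely,
\begin{equation}\label{eq:stage}
|e_t(f)|\le W_t\qquad\text{for every $f$ with }f\circ T_{\hth_t}\in G,
\end{equation}
even if $f$ depends on the samples. Let $\overline W=\sum_tw_tW_t$. The concavity of $x^\epsilon$ gives
\begin{equation}\label{eq:Wbar}
\|\overline W\|_2\le\frac C{\Omega_T}\sum_{t=1}^TN_t^\epsilon\le C\bar N_T^{-1+\epsilon}.
\end{equation}
For every outcome, the definition of $\xi_T$ gives $\sum_tw_t\int_\X(\pi\psi/\xi_T)\,q_{\hth_t}\dd x=I$. Subtracting this from \eqref{eq:estimator}, we obtain
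\begin{equation}\label{eq:identity}
\est-I=\sum_{t=1}^Tw_t\,e_t\Big(\frac{\pi\psi}{\xi_T}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The function $\xi_T$ is a convex combination of proposal densities. So \eqref{eq:stage} and \eqref{eq:identity} give $|\est-I|\le\overline W$, and \eqref{eq:Wbar} finishes the proof.
\end{proof}

\subsection{Comparison with the limiting proposal}
In part (i), the smooth function is $g=\pi\psi/q_*$ rather than $\pi\psi/\xi_T$. Their difference is controlled by the mean parameter error $\delta=\sum_tw_t|\hth_t-\theta^*|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \eqref{eq:update}, the $j$th component of $\hth_{t+1}-\theta^*$ is $e_t(\pi h_j/q_{\hth_t})$. Thus $|\hth_{t+1}-\theta^*|\le\sqrt D\,W_t$ by \eqref{eq:stage}, and for every fixed $p\geq1$,
\begin{equation}\label{eq:param}
\|\delta\|_p=\bigO(\rho_T),\qquad \max_{t}\E|\hth_t-\theta^*|=\bigO(1).
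\end{equation}

Put $H=|g|/m$. Since $\xi_T\ge m$ and $|\xi_T-q_*|\le L\delta$, we have
\[
\Big|\frac{\pi\psi}{\xi_T}-g\Big|=\frac{|g|\,|q_*-\xi_T|}{\xi_T}\le L\delta H .
\]
Insert this in \eqref{eq:identity} and apply \eqref{eq:stage} to $g$. The result is
\begin{equation}\label{eq:pathwise}
|\est-I|\le\overline W+L\delta\sum_{t=1}^Tw_tS_t,\qquad
S_t=\frac1{N_t}\sum_{i=1}^{N_t}H(X_i^t)+\int_\X Hq_{\hth_t}\dd x .
\end{equation}
Let $r=2+\eta$. Given $\hth_t$, each $X_i^t$ has density $q_{\hth_t}\le q_*+L|\hth_t-\theta^*|$. Jensen's inequality, applied to each of the two terms of $S_t$, therefore gives
\[
\|S_t\|_r^r\le2^r\,\E\int_\X H^rq_{\hth_t}\dd x
\le2^r\big(\sup q_*+L\,\E|\hth_t-\theta^*|\big)\int_\X H^r\dd x=\bigO(1).
\]
Now apply H\"older's inequality to \eqref{eq:pathwise} with $1/p+1/r=1/2$. By \eqref{eq:Wbar} and \eqref{eq:param},
\[
\|\est-I\|_2\le\|\overline W\|_2+L\|\delta\|_p\max_t\|S_t\|_r=\bigO(\bar N_T^{-1+\epsilon}+\rho_T).
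\]
Under the side conditions, $\rho_T\le K\Omega_T^{-1}\big(T+\sum_tN_t^\epsilon\big)\le2K\bar N_T^{-1+\epsilon}$.
\end{proof}

\begin{remark}
The condition on $h$ enters only through \eqref{eq:param}. The argument of \cite{CDWH} proceeds as if $\|\hth_t-\theta^*\|_p=\bigO(N_t^{-1+\epsilon})$ for all $t\ge1$. Whenever this is true, $\|\delta\|_p=\bigO(\bar N_T^{-1+\epsilon})$, and the proof above gives \eqref{eq:rate} under exactly the printed hypotheses.
\end{remark}

\subsection{Proposals with regular likelihood ratios}
\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
The conditions \eqref{eq:ratio} force $B\ge1$ and are preserved by convex combinations. They therefore hold for $R=(\xi/q_*)\circ T_\theta$ whenever $\xi$ is a convex combination of proposal densities. With $f=g\circ T_\theta$ we have $(\pi\psi/\xi)\circ T_\theta=f/R$. By the quotient rule, $\partial^u(f/R)$ is a sum of at most $c_d$ terms
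\[
\pm\,\partial^{v_0}f\;\partial^{v_1}R\cdots\partial^{v_l}R\,/\,R^{l+1},\qquad 0\le l\le d,
\]
where $v_0,\dots,v_l\subseteq u$ and $c_d$ depends only on $d$. Hence $f/R\in G_e((2d+2)M,c_dB^{2d+2},k)$, and Theorem~\ref{thm:main}(ii) applies.

For the Gaussian family, $m>0$ forces $\Theta$ to be bounded. Then $\log R$ is an affine function of $z$ with uniformly bounded coefficients. So all hypotheses hold once we enlarge $M,B$ and replace $k$ by $\max(k,1)$.
\end{proof}

\section{A counterexample to the uncorrected statement}\label{sec:counter}
The conditions \eqref{eq:printed} place no smoothness requirement on $q_{\hth_1}$, although this density remains in the denominator of the estimator with weight $w_1$. We exploit this with a lacunary series.

\begin{proposition}\label{prop:counter}
There is a fixed problem with $s=d=D=1$ and continuous densities that satisfies Assumption~\ref{ass}, the conditions \eqref{eq:printed} and the growth conditions of Theorem~\ref{thm:main}(i), and for which randomly shifted lattice points with $T=2$ and $N_1=N_2=N=2^\ell$ give
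\[
\|\est-I\|_2\ge\frac1{34\,\ell^2}\qquad\text{for all }\ell\ge1 .
\]
\end{proposition}
\begin{proof}
Let $\chi$ be the cosine function rescaled to have period one. On $\X=[0,1)$ define
\[
b(x)=\frac1{10}\sum_{j\ge1}\frac{\chi(2^jx)}{j^2},\qquad
c=\int_0^1\frac{\mathrm{d}x}{1+b(x)},\qquad \xi=\frac1{c(1+b)} .
\]
Since $|b|\le1/5$, we have $5/6\le c\le5/4$, and $\xi$ is a density with values in $[2/3,3/2]$. Take
\[
\pi=\psi=1,\qquad h=0,\qquad q_\theta=1+2\theta(\xi-1)\quad(\theta\in\Theta=[0,1]),
\]
and let $F_\theta$ be the inverse distribution function. Then $\theta^*=0$, $q_*=1$ and $m\ge1/3$, so Assumption~\ref{ass} holds with $L=1$. All functions in the growth conditions are the constants $1$ and $0$.

Let $y_i^t=(U_t+i/N)\bmod1$, with $U_1,U_2$ independent and uniform. Each point is uniform and $D_N^*\le1/N$. Start from $\hth_1=1$. Then $\hth_2=0$, $X_i^2=y_i^2$ and $\xi_T=(q_1+q_0)/2=\xi$, so the MAMIS integrand is $c(1+b)$.

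The average of $\chi(2^jx)$ over the second point set is $0$ for $j<\ell$ and $\chi(2^jU_2)$ for $j\ge\ell$. The second stage thus contributes
\[
\frac c2\Big(1+\frac1{10}\sum_{j\ge\ell}\frac{\chi(2^jU_2)}{j^2}\Big)
\]
to $\est$. By orthogonality, its variance is at least $c^2/(800\,\ell^4)\ge(34\,\ell^2)^{-2}$. The first stage contributes a function of $U_1$ alone, so the variance of $\est$ is at least as large.
\end{proof}

\begin{remark}
Scrambling does not rescue the statement. Nested uniform scrambling of $N=2^\ell$ one-dimensional Sobol' points puts one independent uniform point in each interval $[i/N,(i+1)/N)$. The variance of the average of $b$ is then $N^{-1}\int_0^1(b-\bar b)^2\dd x$, where $\bar b$ is the mean of $b$ on each interval. Since $\chi(2^\ell x)$ is orthogonal to $\bar b$, Bessel's inequality bounds this below by $1/(200N\ell^4)$. Hence $\|\est-I\|_2\ge N^{-1/2}/(34\,\ell^2)$.
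\end{remark}

\section{Conclusions}\label{sec:concl}
The RQMC rate of MAMIS follows from the identity \eqref{eq:identity} and an error bound that is uniform over the growth class. If the recycled integrand belongs to that class, nothing else is needed, and the parameters need not converge. If only the limiting integrand belongs to it, one use of H\"older's inequality completes the proof. In that case the initial parameter error enters the bound, and Proposition~\ref{prop:counter} shows that it cannot be dropped. We do not claim that the side conditions of Theorem~\ref{thm:main}(i) are the weakest possible.

\appendix
\section{Proof of Theorem~\ref{thm:uniform}}\label{app}
Let $\nu$ be the empirical distribution of the points $\Phi^{-1}(y_i)$ minus $\gamma$, so that the RQMC error of $f$ is $\int f\dd\nu$. For a nonempty set $u\subseteq\{1,\dots,d\}$ and $a\in\R^u$ with nonzero coordinates, consider the outward orthant
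\[
O_a=\{z\in\R^d:\ z_j/a_j\ge1\text{ for all }j\in u\},
\]
and put $\sigma(a)=\prod_{j\in u}\operatorname{sign}a_j$. The fundamental theorem of calculus, applied in each coordinate, gives
\[
f(z)=f(0)+\sum_{u\ne\emptyset}\int_{\R^u}\sigma(a)\,\partial^uf(a,0)\,\mathbf 1_{O_a}(z)\dd a ,
\]
where $(a,0)$ has zeros outside $u$. Since $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$, we have $\gamma(O_a)\le\frac12e^{-|a|^2/2}$. For $f\in G$, Fubini's theorem thus allows us to integrate the expansion against $\nu$. The constant term disappears, and
\[
\Big|\int f\dd\nu\Big|\le W:=B\sum_{u\ne\emptyset}\int_{\R^u}e^{M|a|^k}\,|\nu(O_a)|\dd a .
\]
The right-hand side does not depend on $f$.

Each of the two defining properties of an RQMC point set gives a bound on $\nu(O_a)$. The set $\Phi(O_a)$ is a box, so \eqref{eq:disc} gives
\[
|\nu(O_a)|\le\Delta:=2^dC_0(1+\log n)^{d-1}/n\quad\text{a.s.}
\]
Each point is uniform, so $\E|\nu(O_a)|\le2\gamma(O_a)\le e^{-|a|^2/2}$. Together these give
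\begin{equation}\label{eq:interp}
\E|\nu(O_a)|^p\le\Delta^{p-1}e^{-|a|^2/2}.
\end{equation}
By Minkowski's integral inequality,
\[
\|W\|_p\le B\,\Delta^{1-1/p}\sum_{u\ne\emptyset}\int_{\R^u}e^{M|a|^k-|a|^2/(2p)}\dd a ,
\]
and the integrals are finite because $k<2$. Since $\|W\|_p$ is nondecreasing in $p$, we may assume that $p>1/\epsilon$. Then $\Delta^{1-1/p}=\bigO(n^{-1+\epsilon})$, which proves the theorem. \qed

\begin{remark}
Although we do not need it, the same $W$ also yields the finer rate of \cite[Theorem 2.2]{CDWH}. For $n\ge2$, put $\lambda=(2\log n)^{1/2}$ and $\tau=(|a|^2-\lambda^2)_+$. From \eqref{eq:interp}, $|\nu(O_a)|\le\Delta$ and $\Delta\ge1/n$, we get $\|\nu(O_a)\|_p\le\Delta e^{-\tau/(2p)}$. Moreover,
\[
M|a|^k\le M\lambda^k+M\tau^{k/2}\le M\lambda^k+\frac{\tau}{4p}+\bigO(1),\qquad \tau\ge(|a|-\lambda)_+^2 .
\]
Minkowski's inequality now gives
\[
\|W\|_p=\bigO\big(\Delta\,\lambda^de^{M\lambda^k}\big)
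=\bigO\Big(n^{-1}(\log n)^{3d/2-1}e^{M(2\log n)^{k/2}}\Big).
\]
The bound in \cite{CDWH} has $4pd\log n$ in place of $2\log n$.
\end{remark}

\end{document}
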